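\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newcommand{\pl}{\mathrm{pl}}
\newcommand{\agr}{\mathrm{agr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PR}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{ques}{Question}
\newtheorem{definition}{Definition}

\title{Random puncturing preserves list decodability\\ with a single logarithm of the list size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
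\maketitle

\begin{abstract}
Rudra and Wootters bounded the largest total agreement between a received word and $L$ of the $N$ codewords of a random code with independent symbols. Their bound has an error parameter of order $L\log(N)\log^5(L)$. We reduce it to $L\log(N)\log(L)$, and show that this order is optimal when nonlinear codes and large alphabets are allowed. For linear codes of dimension $k$ we also prove the bound with error parameter of order $Lk\log^3(L)$, which does not depend on the field.

As a consequence, if a code is list decodable up to radius $1-\eps$ with list size $\ell$, then $O(\log(N)\log(\ell/\eps)/\eps)$ randomly sampled coordinates give, with high probability, a code that is list decodable up to radius $1-3\eps$ with list size $\ell/\eps$. If the code is linear, the same conclusion holds at rate $\Omega(\eps/\log^3(\ell/\eps))$ over every finite field. Neither statement assumes anything about the distance.

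The proof is a chaining argument along conditional expectations. It pays once, rather than at every scale, for identifying the most popular symbol in a coordinate.
\end{abstract}

\section{Introduction}
A code is list decodable if no Hamming ball of a given radius contains many codewords. Over an alphabet of size $q$, the radius can be as large as $1-1/q-\eps$ while the lists stay short. Long codes with this property are plentiful, since by the Johnson bound any code of very large distance will do. The difficulty is to make them short. A natural attempt is to keep a few random coordinates and discard the rest.

Rudra and Wootters~\cite{RW14} showed that this works in great generality. Take a random code with $N$ codewords whose $n$ coordinates are independent. Score a list of $L$ messages by the largest total agreement that their encodings have with a single word. Let $\cE$ be the largest expected score of a list fixed in advance, and let $\cZ$ be the expected score of the best list chosen after seeing the code. The main theorem of~\cite{RW14} is the inequality
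\begin{equation}\label{eq:rw}
\cZ\le \cE+Y+\sqrt{\cE Y},
\end{equation}
with $Y=O(L\log(N)\log^5(L))$.\footnote{It is stated there for linear codes, but the proof does not use linearity. See~\cite{RW15} for random operations other than puncturing.} The parameter $Y$ decides how far one may puncture: relative agreement $O(\eps)$ is preserved as long as $n\gtrsim Y/(L\eps)$. The resulting rate is of order $\eps/(\log(q)\log^5(L))$. Rudra and Wootters left open whether the logarithmic factors can be removed. These factors are of two kinds.

\paragraph{The dependence on the list size.}
If the received word could be treated as fixed, a union bound over the codewords would suggest $Y=O(L\log N)$. The factor $\log^5(L)$ is what the proof in~\cite{RW14} pays for letting the received word depend on the code. Over alphabets of constant size, Wootters~\cite{Woo13} punctures linear codes of good distance without any such loss, so one might hope that it can always be avoided.

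\begin{ques}\label{q:L}
What is the smallest power of $\log(L)$ for which \eqref{eq:rw} holds?
\end{ques}

\paragraph{The dependence on the field.}
For a linear code of dimension $k$ we have $\log N=k\log q$. The guaranteed rate therefore tends to zero as the field grows, even when $\eps$ and $L$ are fixed. Rudra and Wootters singled out this factor. It has since been removed for codes of very large distance, as we discuss below, but those arguments do not apply to a code that is only known to be list decodable.

\begin{ques}\label{q:q}
Does \eqref{eq:rw} hold for all linear codes with a value of $Y$ that is independent of $q$ and nearly linear in $Lk$?
\end{ques}

\paragraph{Our results.}
Theorem~\ref{thm:main} proves \eqref{eq:rw}, for every random code with independent symbols, with
\[ Y=O(L\log(N)\log(L)). \]
Theorem~\ref{thm:lower} gives nonlinear codes, over alphabets that grow with $L$, for which no smaller order of $Y$ is possible. For general codes, then, the answer to Question~\ref{q:L} is one.

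For linear codes, Theorem~\ref{thm:main} also proves \eqref{eq:rw} with
\[ Y=O(Lk\log^3(L)), \]
which answers Question~\ref{q:q}. Here we do not determine the optimal power of the logarithm. A bound valid over all fields needs $Y=\Omega(Lk\log L)$ (Proposition~\ref{prop:linlower}), so the power lies between one and three.

The consequences for puncturing are in Section~\ref{sec:cons}. For example, any $q$-ary code of distance at least $1-1/q-\eps^2$ can be randomly punctured to rate
\begin{equation}\label{eq:rate}
\Omega\left(\frac{\min\{\eps,q\eps^2\}}{\log(q)\log(1/\eps)}\right)
\end{equation}
while remaining list decodable up to radius $1-1/q-3\eps$ with list size $1/\eps^2$. In~\cite{RW14} the denominator has $\log^5(1/\eps)$.

\paragraph{Relationship to other work.}
To our knowledge, the bound of~\cite{RW14} has remained the best one at its level of generality. Later work obtains better rates, including better rates than ours, from stronger hypotheses. Ferber, Kwan and Sauermann~\cite{FKS} reach rate $\Omega(\eps)$ at radius $1-\eps$ for codes of distance $1-q^{-\Omega(1)}$, when $q$ is sufficiently large in terms of $\eps$; see also~\cite{GST}. Guruswami and Mosheiff~\cite{GM} reach capacity for linear codes whose distance is within about $q^{-L+1}$ of $1-1/q$. Random Reed--Solomon codes achieve capacity over large enough fields~\cite{BGM,AGGLZ}. For random linear codes with fixed field and fixed radius, sharp list sizes near capacity were obtained recently~\cite{Sil,YZ}, as was an average-radius bound~\cite{GLS}. We do not improve these results in their own regimes. Similarly, the rate $\Omega(\eps^2/\log q)$ of~\cite{Woo13} is better than \eqref{eq:rate} when $q=o(\log(1/\eps))$.

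A parallel effort has removed logarithms from bounds on the restricted isometry property of subsampled Fourier matrices. Haviv and Regev~\cite{HR} reached two logarithms of the sparsity, and Burstein, Iosevich and Krause~\cite{BIK} recently reached one by an entropic method. In that problem each coordinate involves a single linear form. Here each coordinate involves a maximum over an unbounded number of symbols.

\subsection{Approach and organization}
We follow~\cite{RW14} in reducing the problem to a random signed sum of pluralities. What is new is the estimate for that sum, and the construction showing that it is tight. Section~\ref{sec:prelim} fixes terminology and Section~\ref{sec:overview} describes the ideas. Section~\ref{sec:main} states the results. The upper bounds are proved in Sections~\ref{sec:redux} and~\ref{sec:process}, and the lower bounds in Section~\ref{sec:lower}. The appendices contain the proofs of the corollaries and some standard tools.

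\section{Preliminaries}\label{sec:prelim}
A \textbf{code} $\cC$ of block length $n$ is a map $c=(c_1,\dots,c_n):\cM\to\Sigma^n$, where $\cM$ is a set of $N$ messages and $\Sigma$ is an alphabet of size $q$. Its \textbf{rate} is $\log_q(N)/n$. It is \textbf{linear} of dimension $k$ if $\cM=\F_q^k$, $\Sigma=\F_q$ and every $c_j$ is linear. We do not require $c$ to be injective, and we always count messages rather than codewords.

A random code has \textbf{independent symbols} if the functions $c_1,\dots,c_n$ are independent. A \textbf{randomly sampled} version of a code $\cC'$ is obtained by drawing $n$ of its coordinate functions uniformly and independently. As in~\cite{RW14}, this is our model of random puncturing.

The code is $(\rho,\ell)$-\textbf{list decodable} if for every $z\in\Sigma^n$ at most $\ell$ messages $x$ have $\agr(c(x),z)\ge(1-\rho)n$, where $\agr$ counts the coordinates in which two words agree. Such a code has at least $N/\ell$ distinct codewords.

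\subsection{Notation}
Throughout, $2\le L\le N$, and $\Lambda$ ranges over the subsets of $\cM$ of size $L$. The \textbf{plurality} of $\Lambda$ in coordinate $j$ is
\[ \pl_j(\Lambda)=\frac1L\max_{\alpha\in\Sigma}|\{x\in\Lambda: c_j(x)=\alpha\}|\in[1/L,1]. \]
Choosing $z$ one coordinate at a time shows that $\max_z\sum_{x\in\Lambda}\agr(c(x),z)=L\sum_j\pl_j(\Lambda)$. Put
\[ Q=\max_\Lambda\sum_{j=1}^n\pl_j(\Lambda),\qquad \beta_L(\cC)=Q/n. \]
An upper bound on $\beta_L$ is what is called \textbf{average-radius list decodability}. If $\beta_L(\cC)<\beta$, then $\cC$ is $(1-\beta,L-1)$-list decodable. Conversely, a $(1-\beta,\ell)$-list decodable code has $\beta_L(\cC)\le\beta+\ell/L$. For a random code, the quantities in \eqref{eq:rw} are
\[ \cE=L\max_\Lambda\EE\sum_{j=1}^n\pl_j(\Lambda),\qquad \cZ=L\,\EE Q. \]
For a randomly sampled version of $\cC'$ we have $\cE=nL\beta_L(\cC')$.

We write $\log$ for the binary logarithm. Entropy $H$, mutual information $I$ and relative entropy $\KL$ are measured in nats. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $C_0,C_1,\dots$ are absolute constants.

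\section{Technical overview}\label{sec:overview}
After symmetrization, the code is fixed and $\sigma\in\{\pm1\}^n$ is uniformly random. An adversary sees $\sigma$ and picks a list, with pluralities $p=(p_1,\dots,p_n)$. We must bound $\EE\ip{\sigma}{p}$. We reveal information $W_0,W_1,\dots$ about the list in about $\log L$ rounds. Round $t$ is roughly as informative as $2^t$ samples from the list. If $V_t=\sum_j\EE\Var(p_j\mid W_t)$, then chaining along the martingale $\EE[p\mid W_t]$ gives
\[ \EE\ip{\sigma}{p}\lesssim\Big(\sum_t2^{-t}H(W_{t+1})\Big)^{1/2}\Big(\sum_t2^tV_t\Big)^{1/2}. \]
The natural bound for one term of the first sum is $\log N$, and for one term of the second it is $Q\log L$. We show that each whole sum obeys the bound for a single term.

For the first sum, we do not sample from the list. We let $W_t$ maximize $I(x;W)-2^{-t}H(W)$, where $x$ is a random member of the list. Entropy is then spent only when it buys information about $x$, and there are only $\ln N$ nats to buy. Maximality also forces every symbol frequency to concentrate once $W_t$ is known.

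For the second sum, the factor $\log L$ comes from a union bound over the symbols competing for the plurality. We first add up the errors of one symbol over all rounds, and only then take the maximum over symbols. The number of rounds and the cost of the union bound are thus added instead of multiplied.

For a linear code over a large field, even one message has too much entropy. In that case we do sample from the list, but we reveal only which samples agree in which coordinates. The number of such patterns is controlled by the dimension, whatever the field.

Several ingredients have a history. The choice of $W_t$ is an entropy increment argument like that in Tao's proof of the regularity lemma~\cite{Tao}, and its objective is the deterministic information bottleneck~\cite{SS}. Chaining with information-theoretic costs appears in~\cite{AAV}, and penalized optimization is used to build chains in~\cite{vH}. Approximating a list by samples is Maurey's empirical method. For linear codes we count zero patterns (compare~\cite{RBG}) and use Dudley's packing argument~\cite{Dud}. The lower bound was suggested by the logarithmic factor in the VC dimension of $k$-fold unions~\cite{EA}.

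\section{Main theorem}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $\cC$ be a random code with $N$ messages and independent symbols, and let $2\le L\le N$. Then
\[ \EE\max_{z\in\Sigma^n}\max_{|\Lambda|=L}\sum_{x\in\Lambda}\agr(c(x),z)\le\cE+Y+\sqrt{\cE Y},\qquad Y=C_0L\Gamma, \]
in each of the following cases:
\begin{enumerate}
\item[(i)] $\Gamma=\log(N)\log(L)$;
\item[(ii)] $\cC$ is linear of dimension $k$ over any finite field, and $\Gamma=k\log^3(L)$.
\end{enumerate}
\end{theorem}

\subsection{Consequences of Theorem~\ref{thm:main}: list decodability of punctured codes}\label{sec:cons}
The corollaries below are proved in Appendix~\ref{app:cors}. In each of them, $\cC$ is a randomly sampled version of $\cC'$ with block length $n$.

\begin{cor}[Average radius]\label{cor:general}
Suppose that $\beta_L(\cC')\le\beta$, and let $\eps>0$. Let $\Gamma$ be as in a case of Theorem~\ref{thm:main} that applies to $\cC$. If $n\ge16C_0(\beta+\eps)\Gamma/\eps^2$, then
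\[ \PR{\beta_L(\cC)\ge\beta+\eps}\le\exp\left(-\frac{\eps^2n}{8(\beta+\eps)}\right). \]
\end{cor}

\begin{cor}[Any list-decodable code]\label{cor:list}
Let $0<\eps\le1/2$ and $\ell\ge1$, and let $\cC'$ be $(1-\eps,\ell)$-list decodable. Suppose that $n\ge C_1\log(N)\log(\ell/\eps)/\eps$, or that $\cC'$ is linear of dimension $k$ and $n\ge C_1k\log^3(\ell/\eps)/\eps$. Then $\cC$ is $(1-3\eps,\ell/\eps)$-list decodable with probability at least $1-e^{-\eps n/24}$.
\end{cor}

\begin{cor}[Codes of good distance]\label{cor:dist}
Let $0<\eps\le1/2$.
\begin{enumerate}
\item[(a)] Let $\cC'$ have relative distance at least $1-1/q-\eps^2$, and put $\tau=\min\{\eps,q\eps^2\}$. If $n\ge C_1\log(N)\log(1/\eps)/\tau$, then $\cC$ is $(1-1/q-3\eps,1/\eps^2)$-list decodable with probability at least $1-e^{-\tau n/32}$.
\item[(b)] Let $\cC'$ have relative distance at least $1-\eps^2$. If $n\ge C_1\log(N)\log(1/\eps)/\eps$, or if $\cC'$ is linear of dimension $k$ and $n\ge C_1k\log^3(1/\eps)/\eps$, then $\cC$ is $(1-3\eps,1/\eps)$-list decodable with probability at least $1-e^{-\eps n/24}$.
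\end{enumerate}
\end{cor}

\subsection{The remaining logarithm is necessary for general codes}
\begin{theorem}\label{thm:lower}
For every integer $K\ge2$ there is $\gamma_K>0$ such that the following holds for all sufficiently large $L$, with some $\beta\le L^{-\gamma_K}$. For infinitely many $N$, there are a code $\cC'$ with $N$ distinct codewords, over an alphabet of size at most $2N$, and a block length
\[ n\ge\gamma_K\frac{\log(N)\log(L)}{\beta}, \]
such that $\beta_L(\cC')\le\beta$, while the randomly sampled version $\cC$ of block length $n$ has $\EE\beta_L(\cC)\ge K\beta$.
\end{theorem}

With $K=2$ this gives $\cE\le\beta nL$ and $\cZ\ge2\beta nL$. Any $Y$ satisfying \eqref{eq:rw} must then have
\[ Y\ge\beta nL/4\gtrsim L\log(N)\log(L). \]
Thus Theorem~\ref{thm:main}(i) is tight. Since $K$ is arbitrary, multiplying $\cE$ by a constant would not remove the logarithm either. These codes are not linear. For linear codes we have only the following consequence of the usual volume argument.

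\begin{proposition}\label{prop:linlower}
For all sufficiently large $L$ and all $k\ge3$, there is a random linear code of dimension $k$ with independent symbols, over a field of size $\Theta(\sqrt L)$, for which \eqref{eq:rw} requires $Y\gtrsim Lk\log L$.
\end{proposition}

\section{Proof of Theorem~\ref{thm:main}: reduction to a Rademacher process}\label{sec:redux}
From now on $\sigma$ is uniform on $\{\pm1\}^n$. The heart of the proof is a statement about a single code.

\begin{theorem}\label{thm:process}
For every fixed code, with $\Gamma$ as in a case of Theorem~\ref{thm:main} that applies to it,
\[ \EE_\sigma\max_\Lambda\sum_{j=1}^n\sigma_j\pl_j(\Lambda)\le C_2\sqrt{Q\Gamma}. \]
\end{theorem}

We deduce Theorem~\ref{thm:main} in the same way as~\cite{RW14}. Let $\pl_j'$ denote the pluralities of an independent copy of $\cC$. Exchanging the $j$th coordinates of the two codes preserves their joint distribution. Together with Jensen's inequality, this gives
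\begin{align*}
\frac{\cZ-\cE}{L}&\le\EE\max_\Lambda\sum_j\big(\pl_j(\Lambda)-\EE\pl_j(\Lambda)\big)\\
&\le\EE\max_\Lambda\sum_j\sigma_j\big(\pl_j(\Lambda)-\pl'_j(\Lambda)\big)
\le2\,\EE\max_\Lambda\sum_j\sigma_j\pl_j(\Lambda).
\end{align*}
By Theorem~\ref{thm:process}, the right side is at most $2C_2\sqrt{\Gamma\,\EE Q}$. Take $C_0=4C_2^2$. Then $F=\cZ-\cE\ge0$ satisfies $F^2\le Y\cZ=YF+Y\cE$, and so $F\le Y+\sqrt{\cE Y}$. This proves Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:process}: controlling a Rademacher process}\label{sec:process}
Fix the code. For each $\sigma$ choose a list $\Lambda_\sigma$ attaining the maximum in Theorem~\ref{thm:process}, and put $p_j=\pl_j(\Lambda_\sigma)$. We must bound $\EE\ip{\sigma}{p}$, and we know that $n/L\le\sum_jp_j\le Q$. Let $T=\lceil\log L\rceil$, so that $L\le2^T<2L$.

\subsection{Defining the chains}
A \textbf{chain} is a sequence $W_0,\dots,W_{T+1}$ of finitely valued random variables such that $W_0$ is constant and each is a function of the next. We call it \textbf{good for $j$} if $p_j$ is a function of $W_{T+1}$ and
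\begin{equation}\label{eq:good}
\sum_{t=0}^T2^t\,\EE\Var(p_j\mid W_t)\le C_3\log(L)\,\EE p_j,
\end{equation}
where $C_3$ is a sufficiently large absolute constant.

\begin{lemma}\label{lem:general}
There is a chain that is good for every $j$ and satisfies $\sum_{t=0}^T2^{-t}H(W_{t+1})\le6\ln N$.
\end{lemma}

For messages $x_1,\dots,x_m$, the \textbf{pattern} $P_j(x_1,\dots,x_m)$ is the partition of $[m]$ in which $a$ and $b$ lie in the same part exactly when $c_j(x_a)=c_j(x_b)$.

\begin{lemma}\label{lem:sample}
There are integers $0=m_0<m_1<\dots<m_{T+1}$, with $2\le m_t\le2^{t+1}$ for $t\ge1$, and random messages $x_1,\dots,x_{m_{T+1}}$ with the following property. For each $j$ there is a chain $(W_{j,t})_t$, good for $j$, such that for every $t$ the variable $\EE[p_j\mid W_{j,t}]$ is a function of $P_j(x_1,\dots,x_{m_t})$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:process} from Lemmas~\ref{lem:general} and~\ref{lem:sample}: a chaining argument}
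Suppose that for each $j$ we have a chain $(W_{j,t})_t$ that is good for $j$. Let $f_t\in[0,1]^n$ have coordinates $\EE[p_j\mid W_{j,t}]$, and let $\Delta_t=f_{t+1}-f_t$. Since $f_0$ is constant and $f_{T+1}=p$,
\[ \EE\ip{\sigma}{p}=\sum_{t=0}^T\EE\ip{\sigma}{\Delta_t}. \]
The $j$th coordinate of $\Delta_t$ has second moment at most $\EE\Var(p_j\mid W_{j,t})$. Summing \eqref{eq:good} over $j$ therefore gives
\begin{equation}\label{eq:energy}
\sum_{t=0}^T2^t\,\EE\|\Delta_t\|_2^2\le C_3Q\log L.
\end{equation}

\emph{Case (i).} Use the chain of Lemma~\ref{lem:general} for all $j$. Then $\Delta_t$ is a function of $W_{t+1}$. Fact~\ref{fact:select} in Appendix~\ref{app:tools}, the Cauchy--Schwarz inequality and \eqref{eq:energy} give
\[ \EE\ip{\sigma}{p}\le\sum_{t=0}^T\sqrt{2H(W_{t+1})\,\EE\|\Delta_t\|_2^2}\le\sqrt{12\ln N}\,\sqrt{C_3Q\log L}. \]

\emph{Case (ii).} Use the chains of Lemma~\ref{lem:sample}. The $j$th coordinate of $\Delta_t$ lies in $[-1,1]$ and is a function of $P_j(x_1,\dots,x_{m_{t+1}})$, where $m_{t+1}\le2^{t+2}\le8L$. Lemma~\ref{lem:patterns} in Appendix~\ref{app:tools} bounds the correlation of such a vector with $\sigma$. It gives
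\begin{align*}
\EE\ip{\sigma}{p}&\lesssim\sum_{t=0}^T\sqrt{2^tk\log L}\left(\sqrt{\EE\|\Delta_t\|_2^2}+\frac{\sqrt n}{L}\right)\\
&\lesssim\sqrt{k\log L}\left(\sqrt{(T+1)Q\log L}+\sqrt{n/L}\right)\lesssim\sqrt{Qk\log^3(L)}.
\end{align*}
Here we used Cauchy--Schwarz with \eqref{eq:energy}, and then $n/L\le Q$. This proves Theorem~\ref{thm:process}, given the two lemmas.

\subsection{The variance of a maximum along a chain}
Both constructions estimate the frequency of each symbol separately. The next lemma passes from the frequencies to their maximum. Write $\EE_t$ for expectation conditioned on $W_t$.

\begin{definition}
A chain \textbf{tracks} a random variable $y\in[0,1]$ if $y$ is a function of $W_{T+1}$ and, for each $1\le t\le T$, there is a real function $r_t$ of $W_t$ such that
\[ \EE_{t-1}\exp\big(2^{t-1}(\sqrt y-r_t)^2\big)\le7\quad\text{almost surely}. \]
\end{definition}

\begin{lemma}\label{lem:max}
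Suppose that a chain tracks each member of a family $(y_a)$ of at most $L^4$ random variables, and that $y=\max_ay_a$ is always at least $1/L$. Then
\[ \sum_{t=0}^T2^t\,\EE\Var(y\mid W_t)\lesssim\log(L)\,\EE y. \]
\end{lemma}

\begin{proof}
The term $t=0$ is at most $\EE y^2\le\EE y$. For $1\le t\le T$, let $D_{t,a}=\sqrt{y_a}-r_{t,a}$ be the error in the definition of tracking, and put
\[ u_{t,a}=\EE_tD_{t,a}^2,\qquad v_{t,a}=\EE_{t+1}D_{t,a}^2,\qquad M_a=\sum_{t=1}^T2^{t-1}(u_{t,a}+v_{t,a}),\qquad M=\max_aM_a. \]
Set $D_{T+1,a}=u_{T+1,a}=0$.

\emph{Step 1: one union bound for all scales.} By the conditional Jensen inequality,
\[ \EE_{t-1}\exp(2^{t-1}u_{t,a})\le7\qquad\text{and}\qquad\EE_{t-1}\exp(2^{t-1}v_{t,a})\le7. \]
Split $M_a$ into three sums: the $u$ terms, the $v$ terms with $t$ even, and the $v$ terms with $t$ odd. Within each sum, all terms preceding the one with index $t$ are functions of $W_{t-1}$. Removing terms from the last to the first, we find that the exponential of each sum has expectation at most $7^T$. H\"older's inequality gives $\EE e^{M_a/3}\le7^T$, and hence $\EE e^{M/3}\le L^47^T$.

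Let $\lambda=3\ln(L^57^T)\lesssim\log L$. Then $\EE(M-\lambda)_+\le3\,\EE e^{(M-\lambda)/3}\le3/L$. Since $1/L\le y\le1$,
\begin{equation}\label{eq:yM}
\EE[yM]\le\lambda\,\EE y+3/L\lesssim\log(L)\,\EE y.
\end{equation}

\emph{Step 2: $M$ controls the errors of every symbol.} The difference $D_{t,a}-D_{t+1,a}$ is a function of $W_{t+1}$. For $t<T$ this is because $\sqrt{y_a}$ cancels, and for $t=T$ it is because $y_a$ is a function of $W_{T+1}$. Thus
\[ |D_{t,a}-D_{t+1,a}|=|\EE_{t+1}D_{t,a}-\EE_{t+1}D_{t+1,a}|\le\sqrt{v_{t,a}}+\sqrt{u_{t+1,a}}. \]
Let $S_a=(\sum_{t=1}^T2^tD_{t,a}^2)^{1/2}$. The triangle inequality in this weighted $\ell_2$ norm gives
\[ S_a\le S_a/\sqrt2+\sqrt{2M_a}+\sqrt{M_a}. \]
Therefore $S_a^2\le70M$ for all $a$ simultaneously.

\emph{Step 3: the variance.} Let $a^*$ be the first index with $y_{a^*}=y$. Fix $1\le t\le T$, and let primes denote a copy of the family $(y_a)$ that is conditionally independent of it given $W_t$. Then $\EE\Var(y\mid W_t)=\EE(y-y')_+^2$. Since $y'\ge y'_{a^*}$,
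\[ (y-y')_+\le2\sqrt y\,\big(\sqrt y-\sqrt{y'}\big)_+\le2\sqrt y\,\big(|D_{t,a^*}|+|D'_{t,a^*}|\big). \]
Squaring, and averaging first over the primed copy, we obtain
\[ \EE\Var(y\mid W_t)\le8\,\EE\big[y\,(D_{t,a^*}^2+u_{t,a^*})\big]. \]
The index $a^*$ is the same for every $t$. So Step 2 gives
\[ \sum_{t=1}^T2^t\,\EE\Var(y\mid W_t)\le8\,\EE[y\,(70M+2M)], \]
and \eqref{eq:yM} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:general}: a chain of small entropy exists}
Let $\mu_\sigma$ be the uniform distribution on $\Lambda_\sigma$, and given $\sigma$ let $x$ be drawn from $\mu_\sigma$. For a nonempty set $B\subseteq\{\pm1\}^n$, let $\nu_B$ be the average of $\mu_\sigma$ over $\sigma\in B$. This is the law of $x$ given $\sigma\in B$. We identify a partition of $\{\pm1\}^n$ with the random variable that names the cell containing $\sigma$.

Let $W_0$ be the trivial partition. For $1\le t\le T$, let $W_t$ maximize
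\begin{equation}\label{eq:objective}
I(x;W)-2^{-t}H(W)
\end{equation}
over the finitely many partitions $W$ that refine $W_{t-1}$. Finally let $W_{T+1}=(W_T,\Lambda_\sigma)$.

\emph{The entropy bound.} Put $h_t=H(W_t)-H(W_{t-1})\ge0$. For $t\le T$, the partition $W_{t-1}$ is a candidate in \eqref{eq:objective}, so
\[ 2^{-t}h_t\le I(x;W_t)-I(x;W_{t-1}). \]
The right sides sum to $I(x;W_T)\le\ln N$. Also $h_{T+1}\le L\ln N\le2^T\ln N$. Hence
\[ \sum_{t=0}^T2^{-t}H(W_{t+1})\le4\sum_{t=1}^{T+1}2^{-t}h_t\le6\ln N. \]

\emph{The chain tracks $\mu_\sigma(S)$ for every fixed $S\subseteq\cM$.} This variable is a function of $W_{T+1}$. Let $1\le t\le T$, let $A$ be a cell of $W_t$, let $B\subseteq A$ be nonempty, and put $b=|B|/|A|$. Splitting $A$ into $B$ and $A\setminus B$ cannot increase \eqref{eq:objective}. By the chain rules for information and entropy,
\[ b\,\KL(\nu_B\|\nu_A)\le I(x;\mathbf 1_{\sigma\in B}\mid\sigma\in A)\le2^{-t}H(\mathbf 1_{\sigma\in B}\mid\sigma\in A)\le2^{-t}\,b\ln(e/b). \]
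With Fact~\ref{fact:tail}(a), this says that
\begin{equation}\label{eq:stable}
b\le e\cdot\exp\Big(-2^t\big(\sqrt{\nu_B(S)}-\sqrt{\nu_A(S)}\big)^2\Big).
\end{equation}
On the cell $A$, define $r_t=\sqrt{\nu_A(S)}$. For $s>0$ consider the sets
\[ \{\sigma\in A:\sqrt{\mu_\sigma(S)}\ge r_t+s\}\qquad\text{and}\qquad\{\sigma\in A:\sqrt{\mu_\sigma(S)}\le r_t-s\}. \]
If $B$ is either of them and is nonempty, then $|\sqrt{\nu_B(S)}-r_t|\ge s$, because $\nu_B(S)$ is an average over $B$. So \eqref{eq:stable} gives
\[ \PR{|\sqrt{\mu_\sigma(S)}-r_t|\ge s\;\middle|\;W_t}\le2e\cdot\exp(-2^ts^2). \]
By Fact~\ref{fact:tail}(b), $\EE_t\exp(2^{t-1}(\sqrt{\mu_\sigma(S)}-r_t)^2)\le1+2e\le7$. The same bound follows for $\EE_{t-1}$, as required.

\emph{The chain is good for each $j$.} The alphabet may be too large for Lemma~\ref{lem:max}, so we hash it. A uniformly random map $\psi:\Sigma\to[L^4]$ fails to be injective on a given set of at most $L$ symbols with probability at most $L^{-2}$. By averaging, we may fix a map $\psi$ that is injective on $c_j(\Lambda_\sigma)$ for all but an $L^{-2}$ fraction of the $\sigma$. Put
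\[ y_a=\mu_\sigma\big((\psi\circ c_j)^{-1}(a)\big),\qquad y=\max_{a\in[L^4]}y_a. \]
Then $1/L\le p_j\le y\le1$, and $y=p_j$ except with probability at most $L^{-2}$. It follows that $\EE y\le2\,\EE p_j$ and
\[ \EE\Var(p_j\mid W_t)\le2\,\EE\Var(y\mid W_t)+2L^{-2}. \]
Multiply by $2^t$ and sum over $0\le t\le T$. The chain tracks every $y_a$, so the first terms sum to $O(\log(L)\,\EE p_j)$ by Lemma~\ref{lem:max}. The second terms sum to at most $8/L\le8\,\EE p_j$. This proves \eqref{eq:good}, and with it Lemma~\ref{lem:general}.

\subsection{Proof of Lemma~\ref{lem:sample}: chains that see only patterns exist}
Given $\sigma$, generate the messages $x_1,x_2,\dots$ in batches. For $1\le t\le T$, batch $t$ consists of $2^t$ fresh independent uniform samples from $\Lambda_\sigma$. Batch $T+1$ lists all of $\Lambda_\sigma$, according to a fixed ordering of $\cM$. Let $m_t$ be the total size of the first $t$ batches. Then $m_t=2^{t+1}-2$ for $t\le T$, and $m_{T+1}=m_T+L\le2^{T+2}$.

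Fix $j$. Given $\sigma$, and independently of the samples, choose a uniformly random injection $\psi$ from the set $c_j(\Lambda_\sigma)$ to $[L]$. Call $\psi(c_j(x))$ the \emph{label} of $x\in\Lambda_\sigma$, and let $W_{j,t}$ be the sequence of labels of $x_1,\dots,x_{m_t}$.

This sequence determines the pattern $P=P_j(x_1,\dots,x_{m_t})$. Given $\sigma$ and the samples, it is uniform among the sequences in $[L]^{m_t}$ whose equalities are described by $P$. Hence $W_{j,t}$ is conditionally independent of $\sigma$ given $P$. As $p_j$ is a function of $\sigma$, we get $\EE[p_j\mid W_{j,t}]=\EE[p_j\mid P]$.

It remains to show that the chain is good for $j$. For $a\in[L]$, let $y_a$ be the fraction of $\Lambda_\sigma$ with label $a$. It can be read from the last batch, and $p_j=\max_ay_a$. For $1\le t\le T$, let $r_{t,a}$ be the square root of the fraction of batch $t$ with label $a$. Condition on $\sigma$, $\psi$ and the earlier batches, which together determine $W_{j,t-1}$. Then $2^tr_{t,a}^2$ is binomial with parameters $2^t$ and $y_a$. The relative entropy form of the Chernoff bound and Fact~\ref{fact:tail}(a) show that $|\sqrt{y_a}-r_{t,a}|\ge s$ has conditional probability at most $2\exp(-2^ts^2)$. By Fact~\ref{fact:tail}(b), the chain tracks $y_a$. Lemma~\ref{lem:max} now gives \eqref{eq:good}, which proves Lemma~\ref{lem:sample}.

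\section{Proof of Theorem~\ref{thm:lower}: a code that is hard to puncture}\label{sec:lower}
We divide the coordinates into blocks. In each block a message has a symbol that names a small subset of the block, and the symbol is displayed only on that subset. A list that favors one symbol then gains little over the whole block. But if only about $\log L$ coordinates of the block are sampled, a single symbol can be displayed on all of them.

We will use the following estimate. For integers $r\ge\kappa\ge2$ and $b\ge1$,
\begin{equation}\label{eq:binom}
\PR{\mathrm{Bin}(rb,1/r)\ge\kappa b}\ge\binom{rb}{\kappa b}r^{-\kappa b}(1-1/r)^{rb}\ge(4\kappa^\kappa)^{-b}.
\end{equation}

\subsection{Defining the code}
Put $\kappa=6K$, $h=\ln(8\kappa^\kappa)$ and $g=\lceil h\rceil+1$. These depend only on $K$. Let $s=\lfloor\log(L)/(2g)\rfloor$, let $A$ be the family of $s$-element subsets of $[gs]$, and let $r=|A|$. Then
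\[ 2^s\le r\le2^{gs}\le\sqrt L. \]
Take $L$ large enough that $s\ge1$ and $r\ge\kappa$. For any integer $b\ge2\log L$, set
\[ B=rb,\qquad N=(8\kappa^\kappa)^b=e^{hb},\qquad\beta=3/r,\qquad n=sB. \]
Since $\beta n=3sb=(3s/h)\ln N$, both $\beta$ and $n$ are as the theorem requires, for a suitable $\gamma_K$ and large $L$.

We assign a word $w(x)\in A^B$ to each of the $N$ messages. Write $\mu_i^\Lambda(a)$ for the fraction of $x\in\Lambda$ with $w_i(x)=a$.

\begin{lemma}\label{lem:outer}
For large $L$, the words can be chosen so that:
\begin{enumerate}
\item[(a)] for every $z\in A^B$ there is a list $\Lambda(z)$ with $\sum_{i=1}^B\mu_i^{\Lambda(z)}(z_i)\ge\kappa b$;
\item[(b)] every list $\Lambda$ has $\sum_{i=1}^B\sum_{a\in A}(\mu_i^\Lambda(a)-2/r)_+\le(h+1)b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the words independently and uniformly. For fixed $z$, the number of words that agree with $z$ in at least $\kappa b$ places is binomial. By \eqref{eq:binom} its mean is at least $2^b\ge2L$, so it is less than $L$ with probability at most $\exp(-2^b/8)$. Since $r\le2^{b/4}$, there are $r^{rb}\le\exp(b^22^{b/4})$ choices of $z$. Hence (a) fails with probability tending to zero as $L$ grows.

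The sum in (b) is the maximum of $\sum_i(\mu_i^\Lambda(S_i)-2|S_i|/r)$ over $S_1,\dots,S_B\subseteq A$. Fix $\Lambda$ and these sets. Then $X=L\sum_i\mu_i^\Lambda(S_i)$ is a sum of independent indicators with mean $L\sum_i|S_i|/r$, and $\EE e^X\le e^{(e-1)\EE X}\le e^{2\EE X}$. Therefore
\[ \PR{X-2\,\EE X>L(h+1)b}\le e^{-L(h+1)b}=N^{-L}e^{-Lb}. \]
There are at most $N^L2^{rB}$ choices of $\Lambda$ and the sets, and $rB=r^2b\le Lb$. So (b) fails with probability at most $(2/e)^{Lb}$.
\end{proof}

Fix such words. The code $\cC'$ has coordinates $(i,u)\in[B]\times[gs]$, and its alphabet is the disjoint union of $A$ and $\cM$. Define
\[ c'_{(i,u)}(x)=\begin{cases}w_i(x)&\text{if }u\in w_i(x),\\ x&\text{otherwise.}\end{cases} \]
Each message appears as a symbol of its own codeword, so the $N$ codewords are distinct.

\subsection{The code before and after sampling}
A symbol from $\cM$ is used by only one message, and $1/L\le2/r$. Thus for every list $\Lambda$,
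\[ \pl_{(i,u)}(\Lambda)\le\frac2r+\sum_{a\in A:\,u\in a}\Big(\mu_i^\Lambda(a)-\frac2r\Big)_+. \]
Each $a\in A$ contains a $1/g$ fraction of the $u$. Averaging over $(i,u)$ and using Lemma~\ref{lem:outer}(b),
\[ \beta_L(\cC')\le\frac2r+\frac{(h+1)b}{gB}\le\frac3r=\beta. \]

Now sample $n=sB$ coordinates, and let $n_i$ be the number that fall in block $i$. It has mean $s$ and variance at most $s$, so
\[ \EE\min\{n_i,s\}=s-\tfrac12\EE|n_i-s|\ge s-\tfrac12\sqrt s\ge s/2. \]
Independently for each $i$, choose $z_i$ uniformly among the members of $A$ that contain the positions $u$ of the first $\min\{n_i,s\}$ samples in block $i$. Given the block of every sample, the $z_i$ are independent, and the law of each is invariant under permutations of $[gs]$. Hence $z$ is uniform on $A^B$ and independent of $(n_i)_i$.

At each of these $\min\{n_i,s\}$ samples, every message with $w_i(x)=z_i$ displays the symbol $z_i$. By Lemma~\ref{lem:outer}(a) and independence, the sampled code satisfies
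\[ \EE Q\ge\EE\sum_{i=1}^B\min\{n_i,s\}\,\mu_i^{\Lambda(z)}(z_i)\ge\frac s2\,\kappa b=K\beta n. \]
This proves Theorem~\ref{thm:lower}.

\subsection{Proof of Proposition~\ref{prop:linlower}}
Take a prime $q\in[\sqrt L/2,\sqrt L]$, and let $N=q^k$, $b=\lfloor\log(N/L)/10\rfloor$ and $n=qb$. For large $L$ and $k\ge3$ we have $b\gtrsim k\log L$. Let $\cC$ be a randomly sampled version of the Hadamard code, whose coordinates are all the linear forms on $\F_q^k$. That code has distance $1-1/q$, so Lemma~\ref{lem:johnson} gives $\cE\le nL(1/q+1/\sqrt L)\le2Lb$.

Fix any outcome of $\cC$. By \eqref{eq:binom} with $r=q$ and $\kappa=4$, the expected number of messages whose encodings agree with a uniformly random $z$ in at least $4b$ places is at least $2^{-10b}N\ge L$. So $Q\ge4b$ always, and $\cZ\ge4Lb$. Thus \eqref{eq:rw} forces $Y\ge Lb/2\gtrsim Lk\log L$.

\section{Conclusion and future work}
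For general codes, the error parameter in the Rudra--Wootters inequality has worst-case order $L\log(N)\log(L)$. For linear codes it can be bounded without reference to the field. Two gaps remain. First, the best field-independent bound for linear codes lies between $Lk\log(L)$ and $Lk\log^3(L)$, and we do not know whether Theorem~\ref{thm:lower} has a linear analogue. Second, the alphabet in that theorem grows with $L$. It would be interesting to replace $\log(L)$ in Theorem~\ref{thm:main}(i) by $\log\min\{q,L\}$, which would also recover the rate of~\cite{Woo13} for constant $q$.

\begin{thebibliography}{AGG+25}
\bibitem[AAV18]{AAV} A.~Asadi, E.~Abbe and S.~Verd\'u. Chaining mutual information and tightening generalization bounds. In \emph{NeurIPS}, 2018.
\bibitem[AGG+25]{AGGLZ} O.~Alrabiah, Z.~Guo, V.~Guruswami, R.~Li and Z.~Zhang. Random Reed--Solomon codes achieve list-decoding capacity with linear-sized alphabets. \emph{Advances in Combinatorics}, 2025.
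\bibitem[BGM23]{BGM} J.~Brakensiek, S.~Gopi and V.~Makam. Generic Reed--Solomon codes achieve list-decoding capacity. In \emph{STOC}, 2023.
\bibitem[BIK26]{BIK} W.~Burstein, A.~Iosevich and B.~Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.
\bibitem[BLM00]{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. A sharp concentration inequality with applications. \emph{Random Structures \& Algorithms}, 16(3):277--292, 2000.
\bibitem[Dud78]{Dud} R.~M.~Dudley. Central limit theorems for empirical measures. \emph{Annals of Probability}, 6, 1978.
\bibitem[EA07]{EA} D.~Eisenstat and D.~Angluin. The VC dimension of $k$-fold union. \emph{Information Processing Letters}, 101, 2007.
\bibitem[FKS20]{FKS} A.~Ferber, M.~Kwan and L.~Sauermann. List-decodability with large radius for Reed--Solomon codes. arXiv:2012.10584, 2020.
\bibitem[GLS26]{GLS} V.~Guruswami, S.~Li and M.~Singhal. Average-radius list-decodability of random linear codes. arXiv:2608.22663, 2026.
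\bibitem[GM22]{GM} V.~Guruswami and J.~Mosheiff. Punctured low-bias codes behave like random linear codes. In \emph{FOCS}, pages 36--45, 2022.
\bibitem[GST21]{GST} E.~Goldberg, C.~Shangguan and I.~Tamo. List-decoding and list-recovery of Reed--Solomon codes beyond the Johnson radius for any rate. arXiv:2105.14754, 2021.
\bibitem[HR15]{HR} I.~Haviv and O.~Regev. The restricted isometry property of subsampled Fourier matrices. arXiv:1507.01768, 2015.
\bibitem[RBG01]{RBG} L.~R\'onyai, L.~Babai and M.~K.~Ganapathy. On the number of zero-patterns of a sequence of polynomials. \emph{Journal of the AMS}, 14, 2001.
\bibitem[RW14]{RW14} A.~Rudra and M.~Wootters. Every list-decodable code for high noise has abundant near-optimal rate puncturings. In \emph{STOC}, pages 764--773, 2014. arXiv:1310.1891.
\bibitem[RW15]{RW15} A.~Rudra and M.~Wootters. It'll probably work out: improved list-decoding through random operations. In \emph{ITCS}, pages 287--296, 2015.
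\bibitem[Sil26]{Sil} S.~Silas. The list size of random linear and LDPC codes at capacity. arXiv:2609.06570, 2026.
\bibitem[SS17]{SS} D.~J.~Strouse and D.~J.~Schwab. The deterministic information bottleneck. \emph{Neural Computation}, 29, 2017.
\bibitem[Tao06]{Tao} T.~Tao. Szemer\'edi's regularity lemma revisited. \emph{Contributions to Discrete Mathematics}, 1, 2006.
\bibitem[vH18]{vH} R.~van Handel. Chaining, interpolation, and convexity. \emph{Journal of the EMS}, 20, 2018.
\bibitem[Woo13]{Woo13} M.~Wootters. On the list decodability of random linear codes with large error rates. In \emph{STOC}, pages 853--860, 2013.
\bibitem[YZ26]{YZ} C.~Yuan and R.~Zhu. List size bounds for random linear codes: list decoding and average radius list decoding. arXiv:2609.01070, 2026.
\end{thebibliography}

\appendix
\section{Proofs of Corollaries~\ref{cor:general}, \ref{cor:list} and~\ref{cor:dist}}\label{app:cors}
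\subsection{Average-radius Johnson bounds}
The following bounds are standard; close variants appear in~\cite{RW14}.

\begin{lemma}\label{lem:johnson}
A $q$-ary code of relative distance at least $1-\eta$ satisfies
\[ \beta_L\le\frac1q+\sqrt{\frac1L+\eta-\frac1q}\qquad\text{and}\qquad\beta_L\le\frac1L+\sqrt\eta. \]
\end{lemma}

\begin{proof}
Fix $\Lambda$, let $\mu_j(\alpha)$ be the frequency of $\alpha$ in coordinate $j$, and let $s_j=\sum_\alpha\mu_j(\alpha)^2$. Counting pairs of messages shows that the average of $s_j$ over $j$ is at most $1/L+\eta$. Moreover,
\begin{align*}
(\pl_j(\Lambda)-1/q)^2&\le\textstyle\sum_\alpha(\mu_j(\alpha)-1/q)^2=s_j-1/q,\\
(\pl_j(\Lambda)-1/L)^2&\le\textstyle\sum_\alpha\mu_j(\alpha)(\mu_j(\alpha)-1/L)=s_j-1/L,
\end{align*}
since all terms of both sums are nonnegative. Average over $j$ and apply Cauchy--Schwarz.
\end{proof}

\subsection{Proofs of the corollaries}
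We use the concentration inequality for self-bounding functions.

\begin{theorem}[\cite{BLM}]\label{thm:blm}
Let $Z\ge0$ be a function of independent random variables $c_1,\dots,c_n$. Suppose there are functions $Z_j$, not depending on $c_j$, with $0\le Z-Z_j\le1$ and $\sum_j(Z-Z_j)\le Z$. Then for every $u>0$,
\[ \PR{Z\ge\EE Z+u}\le\exp\left(-\frac{u^2}{2\,\EE Z+2u/3}\right). \]
\end{theorem}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
We have $\cE\le nL\beta$ and $Y\le nL\eps^2/(16(\beta+\eps))$. Theorem~\ref{thm:main} gives
\[ \EE Q\le n(\beta+\eps/16+\eps/4)\le n(\beta+\eps/2). \]
Let $Q_j=\max_\Lambda\sum_{i\ne j}\pl_i(\Lambda)$. If $\Lambda^*$ attains $Q$, then $0\le Q-Q_j\le\pl_j(\Lambda^*)\le1$, and these differences sum to at most $Q$. Apply Theorem~\ref{thm:blm} to $Q$ with $u=\eps n/2$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:list} and~\ref{cor:dist}]
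For Corollary~\ref{cor:list}, take $L=\lceil\ell/\eps\rceil$, so that $\beta_L(\cC')\le\eps+\ell/L\le2\eps$. For Corollary~\ref{cor:dist}(b), take $L=\lceil1/\eps\rceil$, so that $\beta_L(\cC')\le2\eps$ by Lemma~\ref{lem:johnson}. In both cases apply Corollary~\ref{cor:general} with $\beta=2\eps$.

For Corollary~\ref{cor:dist}(a), take $L=\lceil1/\eps^2\rceil$. By Lemma~\ref{lem:johnson} we may apply Corollary~\ref{cor:general} with $\beta=1/q+2\eps$, and then $(\beta+\eps)/\eps^2\le4/\tau$.

In every case, $\beta_L(\cC)<\beta+\eps$ implies that $\cC$ is $(1-\beta-\eps,L-1)$-list decodable. If $N<L$, this conclusion holds trivially.
\end{proof}

\section{Background on entropy and random signs}\label{app:tools}
\subsection{Two standard facts}
The first fact is a form of the level-one inequality, also known as Chang's inequality.

\begin{fact}\label{fact:select}
Let $W$ be a finitely valued random variable, which may depend on $\sigma$ in any way, and let $v\in\R^n$ be a function of $W$. Then $\EE\ip{\sigma}{v}\le\sqrt{2H(W)\,\EE\|v\|_2^2}$.
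\end{fact}

\begin{proof}
Let $b_w=\EE[\sigma\mid W=w]$. By Jensen's inequality,
\[ e^{\|b_w\|_2^2}\le\EE\big[e^{\ip{\sigma}{b_w}}\mid W=w\big]\le\frac{\EE e^{\ip{\sigma}{b_w}}}{\PR{W=w}}\le\frac{e^{\|b_w\|_2^2/2}}{\PR{W=w}}. \]
Hence $\EE\|b_W\|_2^2\le2H(W)$. Now apply Cauchy--Schwarz to $\EE\ip{\sigma}{v}=\EE\ip{b_W}{v}$.
\end{proof}

\begin{fact}\label{fact:tail}
(a) For distributions $\nu',\nu$ on a finite set and any event $S$, we have $\KL(\nu'\|\nu)\ge(\sqrt{\nu'(S)}-\sqrt{\nu(S)})^2$.

(b) If $m>0$ and $\PR{|D|\ge s}\le Ce^{-ms^2}$ for all $s>0$, then $\EE e^{mD^2/2}\le1+C$.
\end{fact}

\begin{proof}
For (a), data processing reduces us to the two outcomes $S$ and its complement. By Jensen's inequality,
\[ \KL(\nu'\|\nu)\ge-2\ln\sum\sqrt{\nu'\nu}\ge2-2\sum\sqrt{\nu'\nu}=\sum(\sqrt{\nu'}-\sqrt\nu)^2. \]
For (b), write $\EE e^{mD^2/2}=1+\int_0^\infty\frac12e^{u/2}\,\PR{mD^2>u}\,du$.
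\end{proof}

\subsection{Functions of patterns in a linear code}
\begin{lemma}\label{lem:patterns}
Fix a linear code of dimension $k$, an integer $2\le m\le8L$, and functions $\phi_1,\dots,\phi_n$ from partitions of $[m]$ to $[-1,1]$. Let $x_1,\dots,x_m$ be random messages, which may depend on $\sigma$ in any way, and let $v_j=\phi_j(P_j(x_1,\dots,x_m))$. Then
\[ \EE\ip{\sigma}{v}\lesssim\sqrt{km\log L}\left(\sqrt{\EE\|v\|_2^2}+\frac{\sqrt n}{L}\right). \]
\end{lemma}

\begin{proof}
\emph{Counting.} Fix $r$ coordinates. The patterns in these coordinates record which of at most $rm^2$ linear forms $c_j(x_a)-c_j(x_b)$ vanish at the point $(x_1,\dots,x_m)\in\F_q^{km}$. The set of vanishing forms is determined by a maximal linearly independent subset of it: a form vanishes exactly when it lies in the span of that subset. So the number of possible sequences of patterns is at most
\begin{equation}\label{eq:count}
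\sum_{i\le km}\binom{rm^2}{i}\le\binom{rm^2+km}{km}\le\big(e(1+rm/k)\big)^{km}.
\end{equation}

\emph{Packing.} Let $V$ be the finite set of possible values of $v$, and let $0<\delta\le1$. Suppose that $R\ge2$ elements of $V$ have pairwise distances greater than $\delta\sqrt n$. Any two of them differ in more than a $\delta^2/4$ fraction of the coordinates. Draw $r=\lceil8\delta^{-2}\ln R\rceil\le10\delta^{-2}\ln R$ coordinates independently and uniformly. A given pair agrees on all of them with probability at most $R^{-2}$, so some choice of $r$ coordinates separates all pairs. By \eqref{eq:count}, the number $w=\ln(R)/(km)$ satisfies
\[ w\le1+\ln(1+10m^2w/\delta^2)\le1+\ln(1+20m^2/\delta^2)+w/2. \]
Thus $\ln R\lesssim km\log(m/\delta)$. Taking maximal separated sets, we obtain for each $i\ge0$ a $(2^{-i}\sqrt n/L)$-net $V_i\subseteq V$ with $\ln|V_i|\lesssim km(i+\log L)$.

\emph{Chaining.} Let $v^{(i)}$ be a point of $V_i$ nearest to $v$. For all large $i$ it equals $v$. Apply Fact~\ref{fact:select} to $v^{(0)}$, whose norm is at most $\|v\|_2+\sqrt n/L$. Apply it also to each difference $v^{(i)}-v^{(i-1)}$, which takes at most $|V_i||V_{i-1}|$ values and has norm at most $3\cdot2^{-i}\sqrt n/L$. Summing,
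\[ \EE\ip{\sigma}{v}\lesssim\sqrt{km\log L}\left(\sqrt{\EE\|v\|_2^2}+\frac{\sqrt n}{L}\right)+\frac{\sqrt n}{L}\sum_{i\ge1}2^{-i}\sqrt{km(i+\log L)}. \]
The last sum is $O(\sqrt{km\log L})$, which proves the lemma.
\end{proof}

\end{document}
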